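# Path Integral Sampling in the Square Root of the Control Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path Integral Sampler (PIS) of Zhang and Chen steers a Brownian motion to a target distribution with a learned control. Its guarantee assumes that the optimal control is Lipschitz, and gives Wasserstein error $\delta$ after $O(d/\delta^2)$ steps in dimension $d$. We remove both the Lipschitz assumption and the dimension. Let $D$ bound a fixed moment of the optimal control energy. For every $\alpha>0$, an adaptive integrator that queries the same control reaches error $\delta$ with $O_\alpha(\sqrt D\,(D/\delta)^\alpha)$ expected evaluations. The control need only be accurate in mean square, to a tolerance polynomial in $\delta/D$. We also prove that $\Omega(\sqrt D/\log D)$ evaluations are necessary. The best general bound known for diffusion samplers is $\widetilde O(\sqrt d)$. Ours matches its exponent when $D$ is of order $d$, and stays bounded when $d\to\infty$ with $D$ fixed.

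## 1 Introduction

We consider the problem of sampling from a distribution $\mu$ on $\mathbb R^d$, given an approximation $u$ of the optimal control $u^*$ that drives Brownian motion to $\mu$. Once $u$ has been trained, the cost of a sample is the number of times $u$ is evaluated.

Zhang & Chen (2022, Theorem 2) analyze the Euler scheme with step $\Delta t$ and horizon $T$. If $u^*$ is Lipschitz in space, $\frac12$-Hölder in time and of linear growth, and $\|u-u^*\|^2\le d\epsilon$ everywhere, they obtain
$$W_2=O\big(\sqrt{Td(\Delta t+\epsilon)}\big).$$
Under Lipschitz-type conditions, sharp rates for Euler-type schemes are now known (Stéphanovitch, 2026; Koike, 2026). With more smoothness, a Runge–Kutta scheme has error $O((d\Delta t)^{3/2}|\log\Delta t|)$ (Lin et al., 2026).

The optimal control is a score function up to a linear term, so results on diffusion models also apply. Without smoothness, Benton et al. (2024) obtained a cost nearly linear in $d$, and Chen et al. (2026a) made the dependence on accuracy polylogarithmic. Chen et al. (2026b) then reduced the cost to $\widetilde O(\sqrt{d_\star})$, where $d_\star\le d$ is a covering dimension of the support; see also arXiv:2612.27482. This matches a lower bound of Xun & Price (2026). However, $d_\star=d$ for every density of full support, even one close to the Gaussian reference. The dimension-free bounds that we know either are linear in an energy-like quantity, such as the relative Fisher information in the discretization term of Conforti et al. (2025), or require special structure, such as a Gaussian convolution (Gatmiry et al., 2026).

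In this work we show that the cost is governed by the square root of the control energy, which is the running cost in the PIS objective. Our algorithm follows Chen et al. (2026b) in several respects. Like theirs, it extrapolates the probability flow by polynomials, takes dyadic steps inversely proportional to a Frobenius norm, and estimates that norm by random probes. They also prove that this norm is stable over a step. Their steps are limited to length $1/\sqrt{d_\star}$, and they obtain regularity of the flow by analytic continuation. We instead describe the posterior in coordinates that rotate with the Gaussian reference, in which no dimension appears. We then derive regularity from a one-sided bound on posterior weights, by a real-variable argument.

Our contributions are as follows. 1) We prove a Wasserstein guarantee with $\sqrt D\,(D/\delta)^{o(1)}$ evaluations, with no regularity assumption and no dependence on $d$. 2) We show that the exponent $1/2$ is optimal among all algorithms that query the control.

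## 2 Sampling problem and optimal control

Throughout, $\gamma=\mathcal N(0,I_d)$ and $G,\xi\sim\gamma$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor. We take $T=1$. Other horizons follow by Brownian scaling, which preserves the energy and multiplies $W_2$ by $\sqrt T$.

### 2.1 Optimal control

Let $\mu=f\gamma$ have finite relative entropy, and set
$$\phi_t(x)=\mathbb E f(x+\sqrt{1-t}\,G),\qquad u_t^*=\nabla\log\phi_t .$$
Let $\mathcal Q^*$ be the law of $dx_t=u^*_t(x_t)dt+dw_t$ with $x_0=0$. It is classical (Föllmer, 1985; Lehec, 2013) that $x_t$ has density $\phi_t$ with respect to $\mathcal N(0,tI)$, that $x_1\sim\mu$, and that
$$\log f(x_1)=M+\tfrac12\mathcal E,\qquad M=\int_0^1u_t^*\cdot dw_t,\qquad \mathcal E=\int_0^1|u_t^*(x_t)|^2dt .$$

### 2.2 Control energy

The energy $\mathcal E$ has mean $2\,\mathrm{KL}(\mu\|\gamma)$. Our only assumption on the target concerns a higher moment.

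**Condition 1** (with parameters $q,D\ge2$). $\|\mathcal E\|_{L^q(\mathcal Q^*)}\le D$.

This can be checked without knowing $u^*$. The variables $e^{M-\mathcal E/2}$ and $e^{-M/2-\mathcal E/8}$ have mean at most one, so their logarithms have exponential upper tails. Hence
$$\|(\log f)_+\|_{L^q(\mu)}\le\|\mathcal E\|_{L^q}+q,\qquad \|\mathcal E\|_{L^q}\le4\|(\log f)_+\|_{L^q(\mu)}+8q .\tag{1}$$

## 3 Adaptive Path Integral Sampler

### 3.1 Probability flow of the optimal control

For $s\in\mathbb R$ put $t=t(s)=(1+e^{-2s})^{-1}$ and $\tau=1-t$. The law of $x_t/\sqrt t$ is $p_s=F_s\gamma$, where
$$F_s(z)=\mathbb Ef(\sqrt t\,z+\sqrt\tau\,G),\qquad\psi_s=\log F_s .$$
Since $\partial_sF_s=-\tau(\operatorname{div}\nabla F_s-z\cdot\nabla F_s)$, we have $\partial_sp_s+\operatorname{div}(p_sv_s)=0$ with
$$v_s(z)=\tau\nabla\psi_s(z)=\tau\sqrt t\,u_t^*(\sqrt t\,z).\tag{2}$$
The equation $\dot z_s=v_s(z_s)$ is the usual probability flow (Kim & Milman, 2012; Song et al., 2021). It carries $p_{-\infty}=\gamma$ to $p_{+\infty}=\mu$.

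### 3.2 Step sizes and sampler

**Parameters:** Fix $\alpha\in(0,1]$ and a large constant $C_*=C_*(\alpha)$. Set
$$\beta=(\alpha/80)^2,\quad B=C_*(D/\delta)^8,\quad \ell=\log B,\quad\eta=B^{-\beta},\quad\Lambda=DB^{2\beta},$$
$$S=\lceil\ell/2\rceil,\quad\sigma_0=B^{-5},\quad\sigma=B^{-10},\quad n=\lceil\sqrt{32/\beta}\rceil .$$
Let $m=m(\alpha)$ be the degree given by Lemma 5. Put $\Delta=\eta^n/(m+1)$ and $i_*=\lceil30\ell/\Delta\rceil$. Let $h_0$ be the largest power of two not exceeding $\eta^2/\Lambda$.

**Learned velocity:** Let $\hat v_s(z)$ be the projection of $\tau\sqrt t\,u_t(\sqrt t\,z)$ onto the centered ball of radius $\sqrt\Lambda$. Let $\mathsf N_\sigma(z,\cdot)$ be the law of $z\cos\sigma+\xi\sin\sigma$.

> **Algorithm 1: Sampling**
>
> Draw $z\sim\gamma$ and set $s=-S$. While $s<S$:
>
> 1. *Probe.* Draw $y_j,y_j'$, $j\le\lceil\ell^2\rceil$, independently from $\mathsf N_{\sigma_0}(z,\cdot)$. Set $\hat K=\sqrt\Lambda+\sigma_0^{-1}\max_j|\hat v_s(y_j)-\hat v_s(y_j')|$.
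> 2. *Choose the block.* Let $h$ be the largest power of two in $[h_0,1]$ with $s\in h\mathbb Z$ and $h\le\eta/\hat K$. If there is none, let $h=h_0$.
> 3. *Integrate.* Set $r_i=h(1+\Delta)^{i-i_*}$ and $\hat z_0=\dots=\hat z_m=z$. For $i=0,\dots,i_*-1$, draw a fresh $\xi_i$ and compute
> $$\bar v_i=\tfrac12\textstyle\sum_\pm\hat v_{s+r_i}(\hat z_i\cos\sigma\pm\xi_i\sin\sigma).$$
> If $i\ge m$, set $\hat z_{i+1}=\hat z_i+\int_{r_i}^{r_{i+1}}P_i$, where $P_i$ is the polynomial of degree at most $m$ through $(r_j,\bar v_j)$, $i-m\le j\le i$.
> 4. *Add noise.* Draw a new $z\sim\mathsf N_\sigma(\hat z_{i_*},\cdot)$ and replace $s$ by $s+h$.
>
> **Output:** $z$.

Step 3 is an Adams–Bashforth method on a geometric grid. Step 4 turns a small numerical error into a small total variation error, which later blocks cannot amplify. This use of noise is in the spirit of Chen et al. (2023).

### 3.3 Wasserstein distance bound

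**Theorem 1** (Proof in Appendix A). *For each $\alpha\in(0,1]$ there are $q$ and $C$, depending only on $\alpha$, with the following property. Let $\delta\in(0,1]$, let $\mu$ satisfy Condition 1 in any dimension, and let $u$ be measurable with*
$$\sup_{0<t<1}(1-t)\,\mathbb E_{\mathcal Q^*}|u_t(x_t)-u_t^*(x_t)|^2\le C^{-1}(\delta/D)^{272}.$$
*Then the law $\hat\mu$ of the output of Algorithm 1 satisfies*
$$W_2(\hat\mu,\mu)\le\delta,\qquad \mathrm{TV}(\hat\mu,p_S)\le\delta,$$
*and the expected number of evaluations of $u$ is at most $C\sqrt D\,(D/\delta)^\alpha$.*

The proof tracks $K_s=\sqrt\Lambda+|\nabla v_s(z_s)|$, whose average is $O(\sqrt\Lambda)$. We show that posterior weights cannot increase along the flow at a rate much above $K_s$, although they may decrease arbitrarily fast. It follows that $K_s$ cannot grow suddenly. It also follows that the part of the posterior that matters now has had bounded log-weight in the recent past. This forces the trajectory to be close to a polynomial.

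### 3.4 Lower bound

**Theorem 2** (Proof in Appendix B). *There is an absolute $c>0$ such that, for every large $D$, there is a family of pairs $(\mu,u)$ in a common dimension with $\mathcal E\le D$ almost surely and*
$$\sup_t\mathbb E_{\mathcal Q^*}|u_t(x_t)-u_t^*(x_t)|^2\le e^{-c\log^2D},$$
*for which the following holds. If a randomized algorithm accesses the pair only by evaluating $u$, and achieves $W_2\le\sqrt D/15$ on every pair, then on some pair it makes at least $c\sqrt D/\log D$ evaluations in expectation.*

The construction adapts the hidden critical window of Xun & Price (2026).

## 4 Examples

In this section $\alpha>0$ is arbitrary, constants may depend on it, and $u$ is as accurate as Theorem 1 requires.

**The setting of PIS:** The linear growth bound of Zhang & Chen (2022) and Grönwall's inequality give $D=O(d)$. The cost drops from $O(d/\delta^2)$ to $O(d^{1/2+\alpha}\delta^{-\alpha})$. Their Lipschitz and Hölder conditions are not used.

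**Lipschitz terminal cost:** If $\log f$ is $R$-Lipschitz with $R\ge2$, then $|u^*|\le R$, so $D=R^2$. The cost is $O(R^{1+2\alpha}\delta^{-\alpha})$ in every dimension.

**Bayesian posteriors:** Take a Gaussian prior, whitened to $\gamma$, and any measurable likelihood with values in $[0,1]$ and evidence $Z>0$. Then $f\le1/Z$, and (1) gives $D=O(\log(e/Z))$. If $N$ observations give $\log(1/Z)=O(N)$, the cost is $O(N^{1/2+\alpha}\delta^{-\alpha})$, however finely the unknown is discretized.

**Arbitrary bounded targets:** If $|Y|\le\sqrt d$, the law of $\sqrt{1-\tau}\,Y+\sqrt\tau G$ has $f\le(e/\tau)^{d/2}$. Hence $D=O(d\log(e/\tau))$, which recovers the exponent $1/2$ of Chen et al. (2026b).

## 5 Conclusion

**Contributions.** We replaced the dimension and the Lipschitz condition in the PIS guarantee by a moment of the control energy. We also showed that the optimal exponent of that quantity is $1/2$.

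**Limitations.** The upper and lower bounds differ by a factor $(D/\delta)^{o(1)}$. When $D$ is comparable to $d$, Chen et al. (2026b) have better lower-order factors and tolerate larger errors. Our error tolerance has a large exponent that we did not optimize, and we do not recover the linear dependence on the control error that holds under a Lipschitz condition. The cost is bounded in expectation, and the sampler does not return importance weights. We report no experiments.

## A Proof of Theorem 1

### A.1 Conventions and preliminary lemmas

Implicit constants depend on $\alpha$ and on fixed orders of derivatives or moments. They never depend on $d$, $D$, $\delta$ or $C_*$. By the choice of $C_*$ we may assume that $B$ is large. A quantity is *negligible* if it is $O(B^{-A})$ for every fixed $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Unless stated otherwise, times lie in $[-S-2,S+2]$. Thus
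$$\Lambda\le B^{1/7},\qquad\tau\gtrsim B^{-1},\qquad L:=\sqrt{\Lambda/\tau}\lesssim B^{4/7}.$$

We use three standard Gaussian inequalities, all with dimension-free constants.

- *Hypercontractivity.* A polynomial $P$ of degree $k$ satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$.
- *Meyer's inequality* (Nualart, 2006, §1.5). The divergence $\nabla^*\Phi=z\cdot\Phi-\operatorname{div}\Phi$ of a Hilbert-valued vector field satisfies $\|\nabla^*\Phi\|_p\le C_p(\|\Phi\|_p+\|\nabla\Phi\|_p)$ for $1<p<\infty$.
- *Talagrand's inequality* (1996). $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.

If a probability measure $\nu$ satisfies $\nu\le e^\Lambda\gamma$, then $\mathrm{KL}(\nu\|\gamma)\le\Lambda$. Gaussians maximize entropy for given mean and covariance. So the mean $g$ of $\nu$, its covariance eigenvalues $\lambda_i$, and every unit vector $e$ satisfy
$$|g|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2\Lambda,\qquad\nu(|e\cdot G|>x)\le2e^{\Lambda-x^2/2}.\tag{3}$$

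Until Section A.5 we assume
$$\sup\log f-\inf\log f\le\Lambda,\qquad p_s\big(|\hat v_s-v_s|>B^{-14}\big)\lesssim B^{-3}\ \text{ for all } s.\tag{4}$$

**Lemma 1.** *Everywhere, $|\nabla^k\psi_s|\lesssim L^k$ for $k\ge1$, $|v_s|\le\sqrt{2t\tau\Lambda}$, and $\nabla v_s\succeq-I$. In particular the flow of (2) is globally defined. For its trajectory $z_s\sim p_s$, the quantity $K_s=\sqrt\Lambda+|\nabla v_s(z_s)|$ satisfies*
$$K_s\lesssim\Lambda,\qquad\int_s^{s+1}\mathbb EK_r\,dr\lesssim\sqrt\Lambda.$$

*Proof.* Let $\nu(dG)=f(\sqrt t\,z+\sqrt\tau G)\gamma(dG)/F_s(z)$, so that $\nu\le e^\Lambda\gamma$. Then $\nabla^kF_s/F_s=(t/\tau)^{k/2}\mathbb E_\nu\mathrm{He}_k(G)$, where $\mathrm{He}_k$ is the Hermite tensor. For a tensor $A$ with $|A|=1$, hypercontractivity gives
$$\mathbb E_\nu\langle A,\mathrm{He}_k\rangle\le e\,\|\langle A,\mathrm{He}_k\rangle\|_{L^\Lambda(\gamma)}\lesssim\Lambda^{k/2}.$$
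The derivatives of $\log F_s$ are sums of tensor products of these ratios, which proves the first bound. The next two follow from (3) and the identities $v_s=\sqrt{t\tau}\,\mathbb E_\nu G$ and $\nabla v_s=t(\operatorname{Cov}_\nu G-I)$.

By Itô's formula, $du_t^*(x_t)=\nabla u_t^*\,dw_t$. Also $dt=2t\tau\,ds$ and $|u_t^*|^2\le2\Lambda/\tau$. Therefore
$$\int_s^{s+1}\mathbb E|\nabla v_r(z_r)|^2dr\le\tau(s)\,\mathbb E|u^*_{t(s+1)}|^2\lesssim\Lambda.\qquad\square$$

The next lemma uses the Gaussian rotation of Maurey and Pisier. Let $(Y,V)\sim p_s\otimes\gamma$ and set
$$(Y_\theta,V_\theta)=(Y\cos\theta+V\sin\theta,\ V\cos\theta-Y\sin\theta).$$
The generator of this rotation is $\mathcal R=V\cdot\nabla_Y-Y\cdot\nabla_V$.

**Lemma 2.** *Fix $j\ge0$, $k\ge1$ and $\theta_0\lesssim\eta/L$, and let $\Theta=\nabla^j\psi_s$. W.o.p., $|\mathcal R^i\Theta|\le\eta^{-1/2}L^{i+j}$ for $1\le i\le k$, and*
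$$\sup_{|\theta|\le\theta_0}\Big|\Theta(Y_\theta)-\sum_{i<k}\frac{\theta^i}{i!}\mathcal R^i\Theta(Y,V)\Big|\le\eta^{-1/2}L^j(L\theta_0)^k .$$

*Proof.* Fix $p\ge2$ and write $F=F_s$. We have
$$F^{1/p}\nabla^*\Phi=\nabla^*(F^{1/p}\Phi)+p^{-1}F^{1/p}\nabla\psi_s\cdot\Phi.$$
Meyer's inequality therefore gives $\|\nabla^*\Phi\|\lesssim L\|\Phi\|+\|\nabla\Phi\|$ in $L^p(p_s)$. Define
$$N_r(\Phi)=\sum_{a+b\le r}L^{-a}\|\nabla_Y^a\nabla_V^b\Phi\|_{L^p(p_s\otimes\gamma)}.$$
By the commutation rule $\partial_i\partial_j^*=\partial_j^*\partial_i+1_{i=j}$, the operators $\nabla_Y$ and $\nabla_Y^*$ have norm $O(L)$ from $N_{r+1}$ to $N_r$. Likewise $\nabla_V$ and $\nabla_V^*$ have norm $O(1)$. Since $\mathcal R=\nabla_V^*\nabla_Y-\nabla_Y^*\nabla_V$, we get $N_r(\mathcal R\Phi)\lesssim LN_{r+2}(\Phi)$. Lemma 1 gives $N_r(\mathcal R\Theta)\lesssim L^{j+1}$ for every $r$. Hence
$$\|\mathcal R^i\Theta\|_{L^p(p_s\otimes\gamma)}\lesssim L^{i+j}\qquad(i\ge1).\tag{5}$$
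As $p$ is arbitrary, Markov's inequality proves the first claim.

Rotations preserve $\gamma\otimes\gamma$. So for $H\ge0$,
$$\mathbb E\big[H(Y_\theta,V_\theta)\,1\{F(Y)\le2F(Y_\theta)\}\big]\le2\,\mathbb EH(Y,V).\tag{6}$$
Let $\Omega$ be the event that $F(Y)\le2F(Y_\theta)$ for all $|\theta|\le\theta_0$. Off $\Omega$, the function $\psi_s(Y_\theta)$ drops by $\log2$ before this inequality first fails. Since $L\ell\theta_0\le0.1$, this forces
$$\int_{-\theta_0}^{\theta_0}\big(|\mathcal R\psi_s|(Y_\theta,V_\theta)-L\ell\big)_+1\{F(Y)\le2F(Y_\theta)\}\,d\theta\ge\tfrac12 .$$
Given $Y$, the variable $\mathcal R\psi_s=V\cdot\nabla\psi_s(Y)$ is a centered Gaussian with variance $O(L^2)$. By (6) the integral has negligible mean, so $\Omega$ holds w.o.p.

On $\Omega$, (5) and (6) bound the $L^p$ norm of the integral Taylor remainder by $O(\theta_0^kL^{k+j})$. Markov's inequality finishes the proof. $\square$

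### A.2 The posterior along the flow

Fix a time $s_0$, put $s_1=s_0+1$, and consider $|s-s_0|\le\Lambda^{-1/2}$. Define $\theta=\theta(s)$ by $\cos\theta=\sqrt{t(s)/t(s_1)}$, and put $c=\cot\theta$. Then
$$c^{-2}=\tau(s_1)(e^{2(s_1-s)}-1),\qquad\theta'=-\tau c,\qquad F_s(z)=\mathbb EF_{s_1}(z\cos\theta+G\sin\theta).$$
In this window $\tau$ varies by a bounded factor, $\cos\theta\asymp1$ and $c\asymp\tau^{-1/2}$. All derivatives of $c$ are $O(\tau^{-1/2})$, and all derivatives of $\theta$ are $O(\sqrt\tau)$.

Given the trajectory, put $a_s=c(s)(z_s-z_{s_0})$. Lemma 1 gives $|a_s|\lesssim1$. Define a probability density in $\Gamma\in\mathbb R^d$ by
$$\nu_s(\Gamma)=\frac{F_{s_1}(z_{s_0}\cos\theta+\Gamma\sin\theta)\,\gamma(\Gamma-a_s)}{F_s(z_s)}.\tag{7}$$
We call this construction *the frame at $s_0$*. Draw $\Gamma\sim\nu_s$ and set
$$G=\Gamma-a_s,\qquad Y=z_s\cos\theta+G\sin\theta,\qquad V=G\cos\theta-z_s\sin\theta .$$
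Then $Y$ is the argument of $F_{s_1}$ in (7). The pair $(z_s,G)$ has density $F_{s_1}(Y)$ with respect to $\gamma\otimes\gamma$. Hence $(Y,V)\sim p_{s_1}\otimes\gamma$, and $z_s=Y\cos\theta-V\sin\theta$.

The point $z_s$ determines the whole trajectory. Given $z_s$, the law of $G$ satisfies (3). With $\Sigma_s=\operatorname{Cov}_{\nu_s}\Gamma$,
$$v_s(z_s)=\tau c\,(\mathbb E_{\nu_s}\Gamma-a_s),\qquad\nabla v_s(z_s)=\tau c^2(\Sigma_s-I).\tag{8}$$

**Lemma 3** (Weights grow slowly). *Fix $s_0$ and a constant $C'$. W.o.p., $\int(\nu_{s'}-2\nu_s)_+$ is negligible, uniformly over all $s<s'$ in the window with $\int_s^{s'}K_r\,dr\le C'\eta$.*

*Proof.* We have $a_s'=(c'/c)a_s+cv_s$. At fixed $\Gamma$ we also have $\partial_sY=\theta'(V+a_s/\cos\theta)$. Put $w=v_s(z_s)/\sin\theta$. Differentiating (7) shows that, up to a term that does not depend on $\Gamma$, $\partial_s\log\nu_s$ equals $\Xi_0+\Xi_1+\Xi_2$, where
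$$\Xi_0=\theta'\,\nabla\psi_{s_1}(Y)\cdot V,\qquad\Xi_1=V\cdot w+\operatorname{div}v_s(z_s),$$
$$\Xi_2=\frac{\theta'}{\cos\theta}\nabla\psi_{s_1}(Y)\cdot a_s+\frac{c'}c\,a_s\cdot G .$$
Differentiating the formula for $F_s$ at fixed $z$ gives $\mathbb E[\Xi_0|z_s]=\partial_s\psi_s$. By (8), $\mathbb E[V|z_s]=\sin\theta\,(\nabla\psi_s-z_s)$. The continuity equation then gives $\mathbb E[\Xi_1|z_s]=-\partial_s\psi_s$. Since $\partial_s\log\nu_s$ has $\nu_s$-mean zero,
$$\partial_s\log\nu_s=\Xi_0+\Xi_1+\Xi_2-\mathbb E[\Xi_2|z_s].$$
Given $Y$, the term $\Xi_0$ is a centered Gaussian with variance $O(\Lambda)$. By Lemma 1 and (3), $\Xi_2/\sqrt\Lambda$ has uniformly Gaussian tails given $z_s$.

For $\Xi_1$ we use the change of variables for monotone Gaussian shifts (see Üstünel & Zakai, 2000). Fix $Y$ and $0<\lambda\le1/2$. The map $V\mapsto V-\lambda w$ has symmetric Jacobian $I+\lambda\nabla v_s\succeq I/2$, so it is injective. Therefore
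$$\mathbb E\big[\det(I+\lambda\nabla v_s)\,e^{\lambda V\cdot w-\lambda^2|w|^2/2}\big]\le1.$$
We have $|w|\lesssim\sqrt\Lambda$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. It follows that
$$\mathbb E\exp(\lambda\Xi_1-C\lambda^2K_s^2)\le1.$$
Apply this with $\lambda=1/(2\kappa)$ on each of the $O(\ell)$ dyadic events $\{\kappa\le K_s<2\kappa\}$. This shows that $\mathbb E(\Xi_1-\ell^2K_s)_+$ is negligible.

Combining the three bounds, the quantity
$$X_s=\int(\partial_s\log\nu_s-2\ell^2K_s)_+\,d\nu_s$$
has negligible mean, uniformly in $s$. So its integral over the window is negligible w.o.p.

Let $A_r=2\ell^2\int_s^rK$, and note that $A_{s'}\le\log2$. Integrate $\partial_r(e^{-A_r}\nu_r)$ from $s$ to $s'$, and then integrate its positive part over $\Gamma$. This gives $\int(\nu_{s'}-2\nu_s)_+\le2\int_s^{s'}X_r\,dr$. $\square$

**Lemma 4** (No sudden growth). *There is a constant $C_1$ such that, for each fixed $s_0$, w.o.p.,*
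$$K_s\le C_1K_{s_0}\qquad\text{for all } s\in[s_0,\,s_0+2\eta/K_{s_0}].$$

*Proof.* Suppose that $s$ is the first time in this interval at which $K_s=C_1K_{s_0}$. By Lemma 3, $\nu_s\le2\nu_{s_0}+\varrho$, where $\varrho\le\nu_s$ has negligible mass. By (3), the fourth moment of $e\cdot(\Gamma-\mathbb E_{\nu_{s_0}}\Gamma)$ under $\nu_s$ is $O(\Lambda^2)$ for every unit vector $e$. Cauchy–Schwarz then gives $\Sigma_s\preceq2\Sigma_{s_0}+I$.

Let $\lambda_i'$ and $\lambda_i$ be the ordered eigenvalues of $\Sigma_s$ and $\Sigma_{s_0}$. If $\lambda_i'\ge5$, then $\lambda_i'-1\le4(\lambda_i-1)$. By (3), the remaining eigenvalues contribute $O(\Lambda)$ to $\sum_i(\lambda_i'-1)^2$. Thus (8) gives $K_s\le CK_{s_0}$, with $C$ independent of $C_1$. Taking $C_1>C$ gives a contradiction. $\square$

### A.3 Polynomial approximation of the trajectory

**Lemma 5.** *There is $m=m(\alpha)$ with the following property. Fix $s_*$ and $l>0$, and let $J_j=[s_*-\eta^jl,\ s_*]$. W.o.p., if $\kappa:=\sup_{J_0}K_s$ satisfies $\kappa l\le2C_1\eta$, then $s\mapsto v_s(z_s)$ is uniformly within $B^{-14}$ of a polynomial of degree at most $m$ on $J_n$.*

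*Proof.* We may assume $l\lesssim\eta/\sqrt\Lambda$, since otherwise the hypothesis never holds. We show by induction that, w.o.p., $v_s(z_s)$ is within $\sqrt{\tau(s_*)}\,E_j$ of a polynomial of bounded degree on $J_j$, where
$$E_0\lesssim\sqrt\Lambda,\qquad E_{j+1}\lesssim\eta^{j+1}E_j+B^{-15}.\tag{9}$$
All degree bounds depend only on $\alpha$. Since $\beta n(n+1)/2\ge16$, the recursion gives $E_n\lesssim B^{-15}$, which proves the lemma.

For $j=0$ take the zero polynomial. For the inductive step use the frame at $s_0$, the left endpoint of $J_{j+1}$. Put $\nu=\nu_{s_0}$ and $U=\Gamma-\mathbb E_\nu\Gamma$. By (8), $\operatorname{Cov}_\nu U\preceq C\kappa I$. By (7),
$$\rho_s:=\frac{d\nu_s}{d\nu}=\frac{\exp(W_s+a_s\cdot U)}{Z_s}.$$
Here $Z_s$ is a normalizing constant, and $W_s(\Gamma)$ is the increment of $\psi_{s_1}(z_{s_0}\cos\theta+\Gamma\sin\theta)$ between $s_0$ and $s$.

*Step 1: polynomial approximations of the exponent.* The point inside $\psi_{s_1}$ is obtained by rotating the pair $(Y,V)$ of time $s_0$ through the angle $\theta(s)-\theta(s_0)=O(\eta/L)$. Apply Lemma 2 with a large fixed $k$, and replace the angle by a Taylor polynomial of large fixed degree.

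By Markov's inequality the following holds w.o.p. over the trajectory. Outside a $\nu$-negligible set of $\Gamma$, there is a polynomial $\hat W_s$ of bounded degree in $s$ with
$$|W_s-\hat W_s|\le B^{-16},\qquad|\hat W_s|\lesssim\sqrt\eta\qquad(s\in J_j).\tag{10}$$

Next, integrate the polynomial from the induction hypothesis starting at $s_0$, and multiply by a Taylor polynomial of $c$. This gives a polynomial $\hat a$ of degree at most a fixed $b\ge1$, with $\hat a_{s_0}=0$ and
$$\sup_{J_j}|a_s-\hat a_s|\le e_j:=C\eta^jlE_j+B^{-16}.$$
Put $\varepsilon=\sqrt\kappa\,e_j$.

*Step 2: the exponent is bounded in the past.* Take $b+1$ equally spaced nodes spanning $[s_*-\eta^jl,\,s_0]$. At each node $s$, Lemma 3 shows that $\int(1-2\rho_s)_+d\nu$ is negligible, and hence so is $\nu(\rho_s<1/4)$. Also $\nu(\rho_s>e^{\ell^2})\le e^{-\ell^2}$. With (10), this gives $|a_s\cdot U-\log Z_s|\le2\ell^2$ outside a $\nu$-negligible set.

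The variable $a_s\cdot U$ has mean zero and variance $O(\Lambda)$. By Cauchy–Schwarz the exceptional set contributes negligibly to its mean, so $|\log Z_s|\le3\ell^2$. Thus $|a_s\cdot U|\le5\ell^2$ outside a $\nu$-negligible set.

Let $\mathcal G$ be the set of $\Gamma$ on which (10) holds and, at every node, both $|a_s\cdot U|\le5\ell^2$ and $|(a_s-\hat a_s)\cdot U|\le1$. Chebyshev's inequality gives $\nu(\mathcal G^c)\lesssim\varepsilon^2$.

On $\mathcal G$, the polynomial $\hat a_s\cdot U$ is at most $6\ell^2$ in absolute value at the nodes, which span at least half of $J_j$. By Lagrange interpolation its derivative on $J_j$ is $O(\ell^2/(\eta^jl))$. It vanishes at $s_0$, so it is $O(\ell^2\eta)$ on $J_{j+1}$. Therefore
$$Q_s=(\hat W_s+\hat a_s\cdot U)1_{\mathcal G}$$
is a polynomial in $s$ with $|Q_s|\lesssim\sqrt\eta$ on $J_{j+1}$, for every $\Gamma$.

Let $\hat\rho_s=e^{Q_s}/\mathbb E_\nu e^{Q_s}$, which lies in $[1/2,2]$. Expand the exponential and the reciprocal to a fixed order. This shows that $\mathbb E_\nu[U\hat\rho_s]$ is within $B^{-15}$ of a polynomial of bounded degree on $J_{j+1}$.

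*Step 3: comparison in the future.* Fix $s\in J_{j+1}$. On $\mathcal G$ we have $\rho_s=\omega e^\zeta\hat\rho_s$, where $\omega>0$ does not depend on $\Gamma$ and
$$\zeta=W_s-\hat W_s+(a_s-\hat a_s)\cdot U,\qquad\|\zeta1_{\mathcal G}\|_{L^2(\nu)}\lesssim\varepsilon.$$
The set $\mathcal G'=\mathcal G\cap\{|\zeta|\le1\}$ has $\nu(\mathcal G'^c)\lesssim\varepsilon^2$. By Lemma 3, $\int(\rho_s-2)_+d\nu$ is negligible. We claim that
$$\|\min(\rho_s,2)-\hat\rho_s\|_{L^2(\nu)}\lesssim\varepsilon.\tag{11}$$

If $\nu(\mathcal G')<1/2$, then $\varepsilon\gtrsim1$ and the claim is trivial. Otherwise $\int_{\mathcal G'}\rho_s\,d\nu\le1$ gives $\omega\lesssim1$, so $|\rho_s-\omega\hat\rho_s|\lesssim|\zeta|$ on $\mathcal G'$. Both densities give mass $O(\varepsilon^2)$ to $\mathcal G'^c$. Integrating over $\mathcal G'$ therefore gives $|\omega-1|\lesssim\varepsilon$, and (11) follows.

For a unit vector $e$, (11) and the covariance bound give
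$$\big|\mathbb E_\nu[(e\cdot U)(\min(\rho_s,2)-\hat\rho_s)]\big|\lesssim\sqrt\kappa\,\varepsilon.$$
The excess $(\rho_s-2)_+$ contributes negligibly, by Cauchy–Schwarz and $\mathbb E_{\nu_s}(e\cdot U)^2\lesssim\Lambda$. Hence
$$|\mathbb E_{\nu_s}U-\mathbb E_\nu[U\hat\rho_s]|\lesssim\kappa e_j\lesssim\eta^{j+1}E_j+B^{-15}.$$
Insert this into the first formula of (8). Replace $a$ by $\hat a$, and replace $\tau c=-\theta'$ by a Taylor polynomial. This proves (9). $\square$

### A.4 Analysis of the sampler

**Lemma 6.** *Under (4), $\mathrm{TV}(\hat\mu,p_S)\lesssim B^{-3/7}$, and the expected number of blocks is $O(\ell^3\sqrt\Lambda/\eta)$.*

*Proof.* Every block is a dyadic subinterval of $[-S,S]$ with length in $[h_0,1]$. There are $O(\ell\Lambda/\eta^2)\le B^{1/6}$ such intervals. Each block uses $O(\ell^2\eta^{-n})\le B^{1/2}$ evaluations.

Define an *ideal chain* as follows. It starts from $p_{-S}$ and performs Steps 1 and 2 as written, but replaces Steps 3 and 4 by the exact flow. It follows a single trajectory $z_s\sim p_s$. We may attach independent probes, and hence a value $\hat K_s$, to every grid time of this trajectory.

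We will use the following consequence of integrating along a rotation. For a Lipschitz function $H$,
$$\|(H\gamma)\mathsf N_\sigma-H\gamma\|_1\le\mathbb E_{\gamma\otimes\gamma}|H(Y_\sigma)-H(Y)|\le\sigma\|\nabla H\|_{L^1(\gamma)}.\tag{12}$$
In particular $\mathrm{TV}(p_s\mathsf N_\sigma,p_s)\lesssim\sigma L$, and likewise for $\sigma_0$.

*Probes.* By (4) and (12), all probes at time $s$ have error at most $B^{-14}$, except with probability $O(\ell^2B^{-3})$. By Lemma 2, each difference quotient is then within $1/4$ of $|\nabla v_s(z_s)(\xi-\xi')|$ w.o.p., where $\xi,\xi'$ are the noises of that pair.

This norm is at most $\ell|\nabla v_s(z_s)|$ w.o.p. By the Paley–Zygmund inequality, it is at least $|\nabla v_s(z_s)|$ with conditional probability at least $1/12$. So, except with probability $O(B^{-2})$,
$$K_s/2\le\hat K_s\le2\ell K_s.\tag{13}$$
On this event a block starting at $s$ has $h\le2\eta/K_s$. This includes the default choice $h_0$, because $K_s\lesssim\Lambda$.

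*Error in one block.* Fix $I=[s,s+h]$. On the event that the ideal chain uses $I$, run Step 3 from $z_s$. We claim that, except with probability $O(B^{-2})$,
$$|\hat z_i-z_{s+r_i}|\le B^{-13}\qquad\text{for all } i.\tag{14}$$
By (13) and Lemma 4, $\kappa=\sup_IK$ satisfies $\kappa h\le2C_1\eta$. For $i\le m$ the error is at most $r_m\sqrt\Lambda\lesssim B^{-14}$.

Suppose that (14) holds up to index $i$. Given the trajectory and the past, each query point in $\bar v_i$ is within $O(B^{-13}/\sigma)=O(B^{-3})$ in total variation of $\mathsf N_\sigma(z_{s+r_i},\cdot)$. By (4) and (12), both queries have error at most $B^{-14}$, except with probability $O(B^{-3})$.

Write $v=v_{s+r_i}$, $z=z_{s+r_i}$ and $y_\pm=z\cos\sigma\pm\xi_i\sin\sigma$. Note that $\eta^{-1/2}\tau L^3\le B$. By Lemma 2, w.o.p.,
$$|\tfrac12(v(y_+)+v(y_-))-v(z)|\le B\sigma^2,\qquad|\nabla v(y_\pm)-\nabla v(z)|\le B\sigma.$$
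Also $|\nabla^2v|\le B$ everywhere, and the query points are within $B^{-13}$ of $y_\pm$. Therefore
$$|\bar v_i-v_{s+r_i}(z_{s+r_i})|\le2\kappa B^{-13}+2B^{-14}.$$

For $i\ge m$, apply Lemma 5 with $s_*=s+r_{i+1}$ and $l=r_{i+1}$. Since $(m+1)\Delta=\eta^n$, the interval $J_n$ contains $s+r_{i-m},\dots,s+r_{i+1}$. These nodes have comparable gaps. So extrapolation to $[r_i,r_{i+1}]$ has norm bounded in terms of $m$, and $P_i$ is within $O(\kappa B^{-13}+B^{-14})$ of the true velocity there.

Summing over the steps so far,
$$|\hat z_{i+1}-z_{s+r_{i+1}}|\lesssim\kappa hB^{-13}+B^{-14}\lesssim\eta B^{-13}.$$
This closes the induction. A union bound over $i$ proves (14).

*Accumulation of errors.* Let $\pi_I$ be the sub-probability law of $z_s$ on the event that the ideal chain uses $I$. Let $\Phi_I$ be the exact flow over $I$, and let $\mathsf A_I$ be the kernel of Steps 3 and 4. By (14),
$$\|\pi_I\mathsf A_I-\pi_I\Phi_I\mathsf N_\sigma\|_1\lesssim B^{-2}.$$

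We have $\pi_I\Phi_I=\chi_I\,p_{s+h}$, where $\chi_I(z)$ is the probability that $I$ is used given $z_{s+h}=z$. Since $\nabla v\succeq-I$, the backward flow is Lipschitz with constant $e^{2S}\lesssim B$. The joint law of the probes at one grid time is $O(\ell/\sigma_0)$-Lipschitz in total variation, as a function of the state at that time. Summing over grid times shows that $\chi_I$ is $B^7$-Lipschitz. Then (12) gives $\|\pi_I\Phi_I\mathsf N_\sigma-\pi_I\Phi_I\|_1\lesssim B^{-3}$, and so
$$\|\pi_I\mathsf A_I-\pi_I\Phi_I\|_1\lesssim B^{-2}.$$

Consider hybrid chains that use the ideal kernel for blocks starting before a given grid time, and the actual kernel afterwards. Consecutive hybrids differ by at most the sum of these defects over the blocks starting at that time. The initial laws also differ, but
$$\mathrm{KL}(p_{-S}\|\gamma)=\tfrac12\int_0^{t(-S)}\mathbb E|u_t^*|^2dt\lesssim\Lambda/B.$$
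By Pinsker's inequality, the total variation error is $O(\sqrt{\Lambda/B}+B^{1/6-2})=O(B^{-3/7})$.

The same bound applies to the probability of visiting any given grid time. So the expected numbers of blocks in the two chains differ by $O(B^{1/6-3/7})=O(1)$.

*Number of blocks.* The blocks are the leaves of a binary forest with $2S$ roots. An internal node $[s,s+h]$ has $\hat K_s>\eta/h$. Put $\kappa_h=\eta/(2C_1\ell h)$. By (13) and Lemma 4, for every $s'\in[s-h,s]$,
$$\mathbb P(\hat K_s>\eta/h)\le\mathbb P(K_{s'}>\kappa_h)+O(B^{-2}).$$
Average over $s'$ and sum over $s\in h\mathbb Z\cap[-S,S)$. By Markov's inequality and Lemma 1, the expected number of internal nodes of length $h$ is at most
$$\frac1{h\kappa_h}\int_{-S-1}^S\mathbb EK_{s'}\,ds'+O(1)\lesssim\frac{\ell^2\sqrt\Lambda}\eta .$$
There are $O(\ell)$ possible lengths. $\square$

### A.5 Removing the boundedness assumption

Take $q=\lceil36/\beta\rceil$. Clip $f$ to the interval $[B^{-36},\exp(DB^\beta)]$ and normalize, and call the result $\tilde f$. We mark the associated objects with tildes. The oscillation of $\log\tilde f$ is at most $DB^\beta+36\ell\le\Lambda$.

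By (1) and Markov's inequality, $\mu(\log f>DB^\beta)\lesssim B^{-36}$. So the functions $k^\pm=(f-\tilde f)_\pm$ have a common integral
$$\varrho=\int k^\pm\,d\gamma\lesssim B^{-36}.$$

**Accuracy of the control:** Write $k_s(z)=\mathbb Ek(\sqrt t\,z+\sqrt\tau G)$. Let $H(z)$ be the relative entropy, with respect to $\gamma$, of the posterior in Lemma 1 formed with the original $f$. The chain rule gives $\int H\,dp_s\le\mathrm{KL}(\mu\|\gamma)\le D$. By the entropy inequality, this posterior has second moment $O(1+H)$ in every direction.

Since $k^+\le f$ and $k^-\le\tilde f$, Cauchy–Schwarz gives
$$\tau|\nabla k_s^+|\lesssim\sqrt{k_s^+F_s(1+H)},\qquad\tau|\nabla k_s^-|\lesssim\sqrt{k_s^-\tilde F_s\Lambda}.$$
Now integrate the identity
$$F_s(v_s-\tilde v_s)=\tau\nabla(k_s^+-k_s^-)+(\tilde F_s-F_s)\tilde v_s$$
in norm against $\gamma$. This yields $\mathbb E_{p_s}|v_s-\tilde v_s|\lesssim\sqrt{\varrho\Lambda}\lesssim B^{-17}$.

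For $C\ge C_*^{34}$, the hypothesis on $u$ puts the unprojected learned velocity within $B^{-17}$ of $v_s$ in $L^1(p_s)$. Projection does not increase its distance to $\tilde v_s$, because $|\tilde v_s|\le\sqrt\Lambda$. Markov's inequality and $\mathrm{TV}(p_s,\tilde p_s)\le\varrho$ now give (4) for $\tilde f$.

Lemma 6 therefore gives $\mathrm{TV}(\hat\mu,\tilde p_S)\lesssim B^{-3/7}$, and hence $\mathrm{TV}(\hat\mu,p_S)\le\delta$.

**Wasserstein distance:** Suppose that two probability measures agree apart from residuals $\varepsilon\nu_1$ and $\varepsilon\nu_2$, where $\nu_1,\nu_2$ are probability measures. Their squared distance is then at most
$$2\varepsilon\big(W_2^2(\nu_1,\gamma)+W_2^2(\nu_2,\gamma)\big).\tag{15}$$

First compare $\mu$ and $\tilde\mu$. By (1) and Cauchy–Schwarz, $\int k^+\log k^+d\gamma\lesssim D\sqrt\varrho$. Also $\int k^-\log k^-d\gamma\le\Lambda\varrho$. So (15) and Talagrand's inequality give $W_2^2(\mu,\tilde\mu)\lesssim B^{-1}$.

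Next, integrating the bound on $|\tilde v_s|$, which holds for all $s$, over $[S,\infty)$ gives $W_2^2(\tilde p_S,\tilde\mu)\lesssim\Lambda/B$.

Finally compare $\hat\mu$ and $\tilde p_S$. Let $\zeta$ be obtained from the initial Gaussian point by applying only the noise updates of Step 4, with the same noises as the algorithm. We have $|\hat v|\le\sqrt\Lambda$, and extrapolation has bounded norm. So the output is always within $O(\ell\sqrt\Lambda)$ of $\zeta$.

After any fixed number of noise updates, the initial point still has law $\gamma$. There are fewer than $B$ updates, so $\operatorname{Law}(\zeta)\le B\gamma$.

Couple the output maximally with $\tilde p_S$, with failure probability $\varepsilon\lesssim B^{-3/7}$. Given failure, $\zeta$ has density at most $B/\varepsilon$ with respect to $\gamma$, and the sample from $\tilde p_S$ has density at most $e^\Lambda/\varepsilon$. By (15) and Talagrand's inequality,
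$$W_2^2(\hat\mu,\tilde p_S)\lesssim\varepsilon\big(\ell^2\Lambda+\log(1/\varepsilon)\big)\lesssim\ell^2B^{-2/7}.$$
Altogether, $W_2^2(\hat\mu,\mu)\le B^{-1/4}\le\delta^2$ when $C_*$ is large.

**Cost:** By Lemma 6, the expected number of evaluations is
$$O\big(\ell^5\sqrt\Lambda\,\eta^{-n-1}\big)\lesssim\sqrt D\,B^{10\sqrt\beta}=C_*^{\alpha/8}\sqrt D\,(D/\delta)^\alpha.\qquad\blacksquare$$

## B Proof of Theorem 2

Put $R=\sqrt D$, $a=\log R$ and $w=4a/R$. Choose at least $R/(48a)$ points $t_*\in[1/4,1/2]$ whose windows $[t_*-w,t_*+w]$ are disjoint. Let $d=\lceil e^{R^2/4}\rceil$.

For each $t_*$ let $H=\lceil e^{t_*R^2/2}\rceil$. For orthonormal vectors $e_1,\dots,e_H$, let $\Pi$ be the projection onto their span, and set
$$\mu=\frac1H\sum_i\mathcal N(Re_i,I).$$
Then $u_t^*(x)=R\sum_i\pi_ie_i$, where the probabilities $\pi_i$ are proportional to $L_i=\exp(Re_i\cdot x-tR^2/2)$. In particular $\mathcal E\le D$. Also $x_t$ has the law of $tRe_\iota+\sqrt t\,G$, with $\iota$ uniform.

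Define $u_t(x)=u_t^*(x)$ if
$$|t-t_*|\le w,\qquad\text{or}\qquad\max_ie_i\cdot x>(\sqrt{t_*}R+a/2)\,|\Pi x|/\sqrt H,\tag{16}$$
and $u_t(x)=0$ otherwise. The family consists of all these pairs $(\mu,u)$.

**Accuracy:** Let $t>t_*+w$. Except with probability $O(e^{-a^2/2})$,
$$e_\iota\cdot x_t\ge\sqrt t(\sqrt tR-a),\qquad|\Pi x_t|\le\sqrt t(\sqrt H+2R).$$
Since $(\sqrt t-\sqrt{t_*})R\ge2a$, these imply (16) for large $R$. So the mean square error is $O(R^2e^{-a^2/2})$.

Let $t<t_*-w$. The number of $j\ne\iota$ with $e_j\cdot G\ge\sqrt tR$ is binomial, with mean at least $cHe^{-tR^2/2}/R\ge ce^{2aR}/R$. Each such $j$ has $L_j\ge e^{tR^2/2}$. So, except with probability $O(e^{-a^2/2})$,
$$\sum_jL_j\gtrsim H/R,\qquad L_\iota\le e^{tR^2/2+aR}\le He^{-aR}.$$
Since $\pi$ is the posterior law of $\iota$,
$$\mathbb E|u_t^*|^2=R^2\,\mathbb E\sum_i\pi_i^2=R^2\,\mathbb E\pi_\iota\lesssim R^2e^{-a^2/2}.$$
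This proves the stated accuracy.

**Indistinguishability:** Let $N=\lfloor R/(480a)\rfloor$. Suppose that an algorithm makes at most $N/10$ evaluations in expectation on every pair. Run it with all answers equal to zero, for at most $N$ queries, and call this the null run. Let $z^0$ be its output, or $0$ if it has not stopped.

Some window is queried in the null run with probability at most $1/10$. Fix that $t_*$, and draw the frame $(e_i)$ uniformly at random, independently of the null run. For any $x$ independent of the frame, the spherical cap bound gives
$$\mathbb P\big(\max_ie_i\cdot x>b\,|\Pi x|/\sqrt H\big)\le He^{-b^2/2}.\tag{17}$$
So the second condition in (16) holds at some query of the null run with probability at most $2Ne^{-aR/4}=o(1)$. By Markov's inequality, the real run stops within $N$ queries with probability at least $9/10$. Hence its output equals $z^0$ with probability at least $0.8-o(1)$.

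**Distance:** The function
$$g(z)=\max_ie_i\cdot z-0.8R\,|\Pi z|/\sqrt H$$
is $2$-Lipschitz. By (17), $g(z^0)\le0$ with probability $1-o(1)$. So for some frame, the output satisfies $g\le0$ with probability at least $0.75$.

Under $\mu$, with probability at least $0.95$,
$$g\ge R-a-0.8R(1+2R/\sqrt H)\ge R/6.$$
Every coupling therefore moves mass at least $0.7$ by a distance at least $R/12$. Hence $W_2\ge\sqrt{0.7}\,R/12>R/15$. $\blacksquare$
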